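# A Short Proof that the One-Inclusion Graph Algorithm is Near-Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Long and Srinivasan proved that the mistake bound $d/(m+1)$ of the One-Inclusion Graph Algorithm, for $m$ examples and Vapnik-Chervonenkis dimension $d$, is optimal up to a factor of $1+o(1)$. We give a short, elementary proof of their theorem, with the same lower-order term and an explicit constant. The proof treats every $d$ at once, and uses neither a Bayes-optimal algorithm nor any correlation or concentration inequality.

Key Words and Phrases: Prediction model, One-Inclusion Graph Algorithm, Lower bounds, VC-dimension.

## I INTRODUCTION

A learner in the prediction model [1] sees $m$ independent random points, labeled by an unknown member of a known class, and must guess the label of one more point from the same distribution. Write $p(d,m)$ for the smallest mistake probability that can be guaranteed for all classes of VC-dimension $d$; Section II gives the formal definition.

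Haussler, Littlestone and Warmuth [1] used their One-Inclusion Graph Algorithm to prove $p(d,m)\le d/(m+1)$, and showed that this is tight to within a factor of about 2. Li, Long and Srinivasan [2] closed the gap by proving that, for $m\ge 8d$,

$$p(d,m)\ge \frac dm\left(1-O\left(\frac{(\log\log(m/d))^2}{\log(m/d)}\right)\right). \tag{1}$$

For $d=1$, their target is a random root-to-leaf path in a tree. They give the learner side information that depends on the sample, determine the Bayes-optimal algorithm in this enlarged model, and use negative correlation for balls and bins to show that the target is unlikely to be pinned down. They then tune the branching factor so that the size of the tree falls in a narrow range. A Chernoff bound extends the result to $d>1$. We know of no other earlier proof of (1).

Here we prove (1) by counting the *levels* of the tree on which the learner errs. To be correct on a whole level, it must identify the one node of the path on that level. If the labels on and below the level are erased, it can only guess; and when the sample misses that part of the path, erasing them changes nothing. Because a false positive counts just as much as a false negative, we never need to know what the best learner predicts, or which paths the negative examples rule out. We also put any unused probability on a root, so the size of the tree needs no tuning. The whole proof is in Section III. Section IV, which is not needed for (1), refines the argument to remove the factor $(\log\log(m/d))^2$.

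The concept class, and the idea of isolating one step of the random path, are taken from [2]. Choosing the target at random is standard [3], and random branches of a tree also give lower bounds, with unoptimized constants, in [4]. Comparing two experiments that coincide outside a bad event is a familiar device; see, for example, the "difference lemma" of [5]. Our proofs use no result from these papers.

## II PRELIMINARIES

Let $X$ be a countably infinite set and $\mathcal F$ a class of functions from $X$ to $\{0,1\}$. A finite subset of $X$ is *shattered* if each of its labelings is the restriction of a member of $\mathcal F$. The VC-dimension of $\mathcal F$ is the largest size of a shattered set.

Given a target $f\in\mathcal F$ and a distribution $D$ on $X$, draw $x_1,\dots,x_{m+1}$ independently from $D$. A possibly randomized algorithm receives the *sample* $S=((x_1,f(x_1)),\dots,(x_m,f(x_m)))$ and the point $x_{m+1}$. It makes a *mistake* if its output differs from $f(x_{m+1})$. We define

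$$p(d,m)=\sup_{\mathcal F}\ \inf_{\mathcal A}\ \sup_{f,D}\ \mathbf{Pr}(\text{mistake}),$$

where $\mathcal F$ ranges over classes of VC-dimension $d$ and $\mathcal A$ over algorithms. A maximum is at least an average, so for a lower bound we may fix $\mathcal F$ and $D$ and draw $f$ at random.

The sample and the algorithm's coin flips determine its *hypothesis* $g:X\to\{0,1\}$, where $g(x)$ is the output when $x_{m+1}=x$. The function $g$ need not belong to $\mathcal F$. Since $x_{m+1}$ is independent of $(f,g)$,

$$\mathbf{Pr}(\text{mistake})=\mathbf E\big(D\{x: g(x)\ne f(x)\}\big). \tag{2}$$

Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

## III THE LOWER BOUND

We first prove a bound with a free parameter $h$. Taking $h$ as large as possible then gives (1).

**Theorem 1** *For all integers $d\ge1$, $h\ge2$ and $m\ge d\,h^h$,*

$$p(d,m)\ge\frac d{m+1}\left(1-\frac{1+2\ln h}{h}\right).$$

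**Proof:** Take $d$ disjoint complete $h$-ary trees of height $h$, with nodes in $X$. Let $\mathcal F$ consist of the indicator functions of unions of $d$ root-to-leaf paths, one from each tree. A set containing one leaf from each tree is shattered. Two nodes of the same tree are never shattered: either no path contains both, or every path through the lower one contains the upper one. Points outside the trees are always labeled 0. Hence $\mathcal F$ has VC-dimension $d$.

Let $D$ give probability

$$q=\frac{\ln h}{h(m+1)}$$

to each non-root node, and the remaining probability to one of the roots. This is possible because there are at most $2dh^h\le 2m$ non-root nodes, and $2mq<(2\ln h)/h<1$.

Number the children of each internal node $1,\dots,h$. Choose the target $f$ by walking down each tree, picking a child number independently and uniformly at each step. Fix any algorithm, and let $g$ be its hypothesis.

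Number the non-root levels of each tree $1,\dots,h$, starting from the leaves. We claim that if $L$ is level $j$ of some tree, then

$$\mathbf{Pr}(g\ne f\text{ somewhere on }L)\ \ge\ (1-jq)^m-\frac1h. \tag{3}$$

To see this, form $S'$ from $S$ by setting to 0 the labels of all examples on levels $1,\dots,j$ of that tree. Let $g'$ be the hypothesis obtained from $S'$ with the same coin flips. (If the algorithm is undefined on $S'$, take $g'\equiv0$.)

Condition on $x_1,\dots,x_m$, the coin flips, and all the child numbers except the one by which the path enters $L$. This fixes $S'$, and hence $g'$. The $h$ equally likely values of the remaining child number give $h$ different restrictions of $f$ to $L$, so

$$\mathbf{Pr}(g'=f\text{ on all of }L)\le 1/h.$$

On the other hand, with probability $(1-jq)^m$ the sample misses the lowest $j$ nodes of the path in that tree. In that case $S'=S$, and so $g'=g$. Subtracting the first probability from the second gives (3).

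Each level on which $g$ errs contributes at least $q$ to $D\{x:g(x)\neq f(x)\}$. We sum (3) over the $dh$ levels, and use (2) and the fact that $(1-t)^m$ decreases on $[0,hq]\subseteq[0,1]$:

$$\begin{aligned}
\mathbf{Pr}(\text{mistake})
&\ge dq\sum_{j=1}^h\left((1-jq)^m-\frac1h\right)\\
&= d\left(\sum_{j=0}^h q(1-jq)^m-2q\right)\\
&\ge d\left(\int_0^{hq}(1-t)^m\,\mathrm dt-2q\right)\\
&=\frac d{m+1}\left(1-(1-hq)^{m+1}-\frac{2\ln h}h\right).
\end{aligned}$$

Finally, $(1-hq)^{m+1}\le e^{-hq(m+1)}=1/h$. □

The next statement is the main theorem of [2] (Theorem 3 there, with Theorem 2 as the case $d=1$), with an explicit constant.

**Theorem 2** *For $m\ge8d$,*

$$p(d,m)\ge\frac dm\left(1-\frac{12(\log\log(m/d))^2}{\log(m/d)}\right).$$

**Proof:** Let $s=m/d$, and let $h$ be the largest integer with $h^h\le s$. Then $2\le h\le\log s$ and $\log s<(h+1)\log(h+1)\le3h\log h$. By Theorem 1,

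$$1-\frac md\,p(d,m)\le\frac1{m+1}+\frac{1+2\ln h}h\le\frac{4\log h}h\le\frac{12(\log h)^2}{\log s}\le\frac{12(\log\log s)^2}{\log s}. \qquad\square$$

## IV A SHARPER BOUND

The proof of (1) is now complete. As a supplement, we show that the same erasure argument gives a smaller lower-order term if we use binary trees with unequal node probabilities.

**Theorem 3** *For $m\ge 8d$, $\;p(d,m)\ge\frac dm\left(1-O\left(\frac1{\log(m/d)}\right)\right)$.*

**Proof:** By enlarging the implied constant, we may assume $m\ge16d$. Define $\mathcal F$ and the random target as before, but with binary trees of height $h=\lfloor\log(m/(8d))\rfloor$. For $1\le i\le h$, give each node of depth $i$ probability $q_i=4/(i(m-1))$. These probabilities total at most $4d(2^{h+1}-2)/(m-1)<1$, and the rest goes to a root.

For $0\le k\le h$, put $Q_k=\sum_{i=k+1}^h q_i$ and $a_k=(k+1)/(h+1)$. Since $\sum_{i=k+1}^h1/i\ge\ln(1/a_k)$,

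$$(1-Q_k)^{m-1}\le a_k^4. \tag{4}$$

Also $q_ka_k\le 8/((m-1)(h+1))$ for $k\geq 1$, so $B:=\sum_{k=1}^h mq_k^2a_k^2=O(1/(mh))$.

Fix an algorithm and one tree. Let $K$ be the greatest depth of a positive example in this tree, or 0 if there is none. Let $R_i$ be the event that $g=f$ on all its nodes of depth $i$. The tree's contribution to (2) is at least

$$\sum_{i=1}^h q_i\,\mathbf{Pr}(K<i)-\sum_{i=1}^h q_i\,\mathbf{Pr}(K<i\wedge R_i). \tag{5}$$

We have $\mathbf{Pr}(K<i)=(1-Q_{i-1})^m$. The interval $[Q_i,Q_{i-1}]$ has length $q_i$, and by (4) the derivative of $(1-t)^m$ on it has absolute value at most $ma_i^4\le ma_i^2$. So the first sum in (5) is at least

$$\int_0^{Q_0}(1-t)^m\,\mathrm dt-B\ \ge\ \frac{1-a_0^4}{m+1}-B.$$

For the second sum, let $1\le k<i$. We bound $\mathbf{Pr}(K=k\wedge R_i)$ in two ways.

(i) If $K=k$, some example is the path's node of depth $k$, and the other examples avoid the path below it. By (4), this has probability at most $mq_ka_k^4$.

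(ii) Obtain $g'$ by setting to 0 the sample's labels at depths greater than $k$ in this tree, so that $g'=g$ when $K=k$. Condition on the sample points, the coin flips, and all child numbers except the last $h-k$ in this tree. This determines $g'$. It also determines whether the path's node of depth $k$ was sampled, an event of probability at most $mq_k$. The path's node of depth $i$ is still uniform over $2^{i-k}$ choices, so we get the bound $mq_k2^{k-i}$.

The geometric mean of the two bounds gives $\mathbf{Pr}(K=k\wedge R_i)\le mq_ka_k^2\,2^{(k-i)/2}$. Now $q_i\le q_k$, $\sum_{\ell\ge1}2^{-\ell/2}<3$, and $\mathbf{Pr}(K=0)\le a_0^4$. The second sum in (5) is therefore at most $3B+Q_0a_0^4$, which is $O(1/(mh))$ because $Q_0\le4h/(m-1)$.

Thus each of the $d$ trees contributes at least $(1-O(1/h))/m$, and $h\ge\frac15\log(m/d)$. □
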